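# SMOOTHING SPLINE DENSITY ESTIMATION: A SHORT PROOF OF THE CONVERGENCE RATES

Claude

*Autonomous unpublished manuscript*

In this article, a short proof is given of the convergence rates of Gu and Qiu (1993) for the smoothing spline density estimator and its semiparametric approximation. The true log density belongs to a reproducing kernel Hilbert space of bounded functions, and their eigenvalue and variance comparison conditions are assumed. Each rate follows from one substitution in the score equation, with no quadratic approximation and no intermediate estimator. A telescoping sum removes their fourth moment condition and the accompanying restriction on the smoothing parameter. Two supplements are included. The variance comparison can be dropped when the smoothing parameter tends to zero no faster than the optimal order. Alternatively, boundedness can be weakened to finiteness of the normalizing integrals if the fourth moment condition is restored.

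*AMS subject classifications.* Primary 62G07; secondary 62G20, 41A25.

*Key words and phrases.* Kullback–Leibler distance, penalized likelihood, orthogonal projection, rate of convergence, smoothing splines.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $f$ on a domain $\mathscr X$. Penalized likelihood estimation of $f$ goes back to Good and Gaskins (1971). Writing $f=e^g/\int e^g$, as in Leonard (1978), leads to the criterion

$$
L(g)+\frac\lambda2J(g),\qquad L(g)=-\frac1n\sum_{i=1}^ng(X_i)+\log\int e^g, \tag{1.1}
$$

where $J$ is a quadratic roughness penalty. Gu and Qiu (1993) studied the minimizer $\hat g$ of (1.1) in a reproducing kernel Hilbert space $\mathscr H$, and its computable counterpart $\hat g_n$, the minimizer in a subspace $\mathscr H_n$ built from the data. Their main results, Theorems 5.3 and 6.3, say that both estimators have symmetrized Kullback–Leibler error $O_p(\varepsilon_n)$, where

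$$
\varepsilon_n=n^{-1}\lambda^{-1/r}+\lambda
$$

and $r>1$ is the growth exponent of the eigenvalues of $J$. Both theorems use eigenvalue conditions (A.1 and A.2 below) and a comparison of variances (A.3). The second also uses a fourth moment condition (A.4) and requires $n\lambda^{2/r}\to\infty$.

Their proof builds on Silverman (1982) and Cox and O'Sullivan (1990). It analyzes the minimizer of a quadratic approximation to (1.1), compares $\hat g$ with that minimizer, compares $\hat g$ with its projection on $\mathscr H_n$, and compares the projection with $\hat g_n$. Further arguments convert the resulting norm bounds into Kullback–Leibler bounds. Gu [(2013), Chapter 9] follows the same plan, and Shi, Yu, Liu and Wang (2019) extend its first half to semiparametric models.

Here we compare each estimator directly with the truth and bound the Kullback–Leibler error first. For $\hat g$ this takes one application of the Cauchy–Schwarz inequality. For $\hat g_n$ we add two facts: $\mathscr H_n$ contains a function within mean squared distance $O(1/n)$ of the truth, and an elementary inequality absorbs the resulting cross term. We work under A.1–A.3 with bounded members of $\mathscr H$, which is implied by the Riemann integrability condition of Gu and Qiu. Neither A.4 nor $n\lambda^{2/r}\to\infty$ is needed.

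The ingredients have precedents. The identity and the Cauchy–Schwarz bound of Section 3 are essentially equations (5.1) and (5.9) of Gu and Qiu (1993); our observation is that, with A.3, they already suffice. Direct arguments from an optimality condition are standard in $M$-estimation [van de Geer (2000)]. The closest we know are those of Huang and Su (2021), for penalized polynomial splines, and Marteau-Ferey, Ostrovskii, Bach and Rudi (2019), for self-concordant losses penalized by a full Hilbert norm.

The telescoping in Lemma 4.1 is the familiar energy argument for Kaczmarz and Widrow–Hoff iterations; see Cesa-Bianchi, Long and Warmuth (1993) and, for kernel interpolation, Jorgensen, Song and Tian (2026). Taking expectations in it is the online-to-batch device; see Cesa-Bianchi, Conconi and Gentile (2004). We have not seen it used for the present problem. Analyses of related random subspaces, such as Rudi, Camoriano and Rosasco (2015), rely instead on concentration of empirical operators.

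Section 2 fixes the setting and settles existence. Sections 3 and 4 contain the whole proof of the two rates. Section 5, on which that proof does not depend, shows how to do without A.3 or without boundedness. Section 6 collects some remarks.

## 2. The definition and the existence of the estimator

Let $\mathscr X$ carry a finite nonzero measure, with respect to which all integrals are taken. Let $\mathscr H=J_\perp\oplus\mathscr H_J$ be a reproducing kernel Hilbert space of measurable functions on $\mathscr X$, with norm $\|\cdot\|$. The penalty $J(g)$ is the squared norm of the component of $g$ in $\mathscr H_J$, and its null space $J_\perp$ has finite dimension. We write $J(g,h)$ for the associated bilinear form and $R_J$ for the kernel of $\mathscr H_J$, so that $h(x)=J(R_J(x,\cdot),h)$ for $h\in\mathscr H_J$.

For identifiability, no nonzero member of $\mathscr H$ is constant almost everywhere. The true density is $e^{g_0}/\int e^{g_0}$ with $g_0\in\mathscr H$. The smoothing parameter $\lambda=\lambda_n\in(0,1]$ is nonrandom.

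Except in Theorem 5.2, *every member of $\mathscr H$ is assumed to be bounded*. Gu and Qiu obtain the continuity and differentiability of $L$ by requiring each $e^{|g|}$ to be Riemann integrable, which implies this. By the uniform boundedness principle there is a $\kappa<\infty$ with

$$
\|h\|_\infty^2\le\kappa\|h\|^2,\qquad h\in\mathscr H. \tag{2.1}
$$

Let $\mu_g$ and $V_g$ denote mean and variance under the density $e^g/\int e^g$. Put $\mu_0=\mu_{g_0}$ and $V=V_{g_0}$, write $V(g,h)$ for the covariance, and let $\bar\mu$ denote the sample mean. Differentiation under the integral gives

$$
\frac{d}{d\alpha}\log\int e^{g+\alpha h}=\mu_{g+\alpha h}(h),\qquad \frac{d}{d\alpha}\mu_{g+\alpha h}(h)=V_{g+\alpha h}(h). \tag{2.2}
$$

Thus $L$ is strictly convex, and it is continuous by (2.1).

**LEMMA 2.1.** *If $L$ has a minimizer in $J_\perp$, then (1.1) has a unique minimizer in every closed subspace of $\mathscr H$.*

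PROOF. By strict convexity, continuity and weak compactness, it suffices to show that (1.1) tends to infinity with $\|g\|$. Translation by a member of $J_\perp$ leaves $J$ unchanged, so we may suppose that $L(0)=0$ and $L>0$ elsewhere on $J_\perp$. The unit sphere of $J_\perp$ is compact, so for some $\delta>0$ we have $L\ge\delta$ within distance $\delta$ of it.

Write $g=g'+g''$ with $g'\in J_\perp$ and $g''\in\mathscr H_J$. On the cone $\|g''\|\le\delta\|g'\|$, convexity gives $L(g)\ge\delta\|g'\|$ once $\|g'\|\ge1$. Off the cone, $J(g)\ge\delta^2\|g\|^2/(1+\delta^2)$, while a supporting functional at $0$ gives $L(g)\ge-C\|g\|$. □

As in Gu and Qiu (1993), we assume from now on that $L$ has a minimizer in $J_\perp$; it is enough that this hold with probability tending to one. Put

$$
\mathscr H_m=J_\perp\oplus\operatorname{span}\{R_J(X_i,\cdot):i\le m\},\qquad \mathscr H_0=J_\perp .
$$

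The estimators $\hat g$ and $\hat g_n$ minimize (1.1) in $\mathscr H$ and $\mathscr H_n$, respectively.

## 3. The convergence of the estimator

The symmetrized Kullback–Leibler distance between $g$ and the truth is

$$
D(g)=(\mu_g-\mu_0)(g-g_0).
$$

We shall bound $T(g)=D(g)+\lambda J(g-g_0)$, and we write $\|h\|_\lambda^2=V(h)+\lambda J(h)$.

The form $V+J$ is equivalent to $\|\cdot\|^2$. One direction follows from $V(h)\le\mu_0(h^2)\le\kappa\|h\|^2$. For the other, $V$ is positive definite on the finite dimensional space $J_\perp$, so the decomposition $h=h'+h''$ gives $\|h'\|^2\le CV(h')\le 2C\{V(h)+\kappa J(h)\}$.

**ASSUMPTION A.1.** The form $V$ is compact (completely continuous) relative to $V+J$.

The spectral theorem for compact operators then provides $\phi_\nu\in\mathscr H$ and $\rho_\nu\ge0$ with $V(\phi_\nu,\phi_{\nu'})=\delta_{\nu\nu'}$ and $J(\phi_\nu,\phi_{\nu'})=\rho_\nu\delta_{\nu\nu'}$. Every $h$ has an expansion $h=\sum h_\nu\phi_\nu$ converging in $\mathscr H$, and $\|h\|_\lambda^2=\sum(1+\lambda\rho_\nu)h_\nu^2$.

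**ASSUMPTION A.2.** For some $r>1$ and $\beta>0$, one has $\rho_\nu\ge\beta\nu^r$ for all $\nu$ beyond some $\nu_0$.

This is the lower half of the corresponding condition of Gu and Qiu. It gives

$$
\sum_\nu\frac1{1+\lambda\rho_\nu}\le\nu_0+\int_0^\infty\frac{dx}{1+\lambda\beta x^r}=O(\lambda^{-1/r}). \tag{3.1}
$$

**ASSUMPTION A.3.** There are a constant $c\in(0,1]$ and a convex set $B_0\ni g_0$ such that $V_g\ge cV$ for all $g\in B_0$. The estimator under study lies in $B_0$ with probability tending to one.

Gu and Qiu place $\hat g$ in $B_0$ in their Assumption A.3. They place $\hat g_n$ there in their Theorem 6.2, on which their Theorem 6.3 rests. They also require two auxiliary functions to lie in $B_0$, which we do not need.

For $g\in B_0$ and $u=g-g_0$, (2.2) gives $D(g)=\int_0^1V_{g_0+\alpha u}(u)\,d\alpha\ge cV(u)$. Hence

$$
c\|g-g_0\|_\lambda^2\le T(g),\qquad g\in B_0. \tag{3.2}
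$$

Define the linear functional

$$
\ell(h)=(\bar\mu-\mu_0)(h)-\lambda J(g_0,h).
$$

If $g$ minimizes (1.1) in a subspace $\mathscr S$, the derivative of (1.1) at $g$ vanishes along $\mathscr S$. By (2.2), this is the score equation

$$
(\mu_g-\mu_0)(h)+\lambda J(g-g_0,h)=\ell(h),\qquad h\in\mathscr S. \tag{3.3}
$$

**LEMMA 3.1.** *Under A.1 and A.2, there is a random variable $Z\ge0$ with $EZ^2=O(\varepsilon_n)$ such that $|\ell(h)|\le Z\|h\|_\lambda$ for all $h\in\mathscr H$.*

PROOF. Since $\ell$ is continuous, $\ell(h)=\sum h_\nu\ell(\phi_\nu)$. By Cauchy–Schwarz we may take $Z^2=\sum\ell(\phi_\nu)^2/(1+\lambda\rho_\nu)$. Write $g_0=\sum a_\nu\phi_\nu$. Then $\ell(\phi_\nu)$ has variance $1/n$ and mean $-\lambda\rho_\nu a_\nu$, so

$$
EZ^2=\sum_\nu\frac{n^{-1}+\lambda^2\rho_\nu^2a_\nu^2}{1+\lambda\rho_\nu}\le\frac1n\sum_\nu\frac1{1+\lambda\rho_\nu}+\lambda J(g_0). \tag{3.4}
$$

Now apply (3.1). □

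The first theorem contains Theorem 5.3 of Gu and Qiu (1993).

**THEOREM 3.1.** *In the setting of Section 2, under A.1–A.3,*

$$
D(\hat g)+V(\hat g-g_0)+\lambda J(\hat g-g_0)=O_p(n^{-1}\lambda^{-1/r}+\lambda).
$$

PROOF. Take $h=\hat g-g_0$ in (3.3). When $\hat g\in B_0$, Lemma 3.1 and (3.2) give

$$
T(\hat g)=\ell(\hat g-g_0)\le Z\|\hat g-g_0\|_\lambda\le Z\{T(\hat g)/c\}^{1/2}.
$$

Thus $T(\hat g)\le Z^2/c=O_p(\varepsilon_n)$, and (3.2) bounds $V(\hat g-g_0)$. □

## 4. The semiparametric approximation of the estimator

The function $\hat g_n-g_0$ need not lie in $\mathscr H_n$, so it cannot be substituted in (3.3). The first lemma supplies a small correction that moves it into $\mathscr H_n$. The second controls the cost of the correction.

**LEMMA 4.1.** *There is a random $d\in\mathscr H_J$ such that*

$$
g_0-d\in\mathscr H_n,\qquad J(d)\le J(g_0),\qquad E\mu_0(d^2)\le\kappa J(g_0)/n.
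$$

PROOF. Let $d_m$ be the orthogonal projection of $g_0$ on $\mathscr H\ominus\mathscr H_m\subset\mathscr H_J$. Then $g_0-d_m\in\mathscr H_m$ and $J(d_m)\le J(d_0)=J(g_0)$. By the reproducing property, $d_m$ vanishes at $X_1,\dots,X_m$. The spaces $\mathscr H_m$ are nested, so (2.1) and Pythagoras' theorem give

$$
d_m(X_{m+1})^2=(d_m-d_{m+1})(X_{m+1})^2\le\kappa J(d_m-d_{m+1})=\kappa\{J(d_m)-J(d_{m+1})\}.
$$

Sum over $m=0,\dots,n-1$ and take expectations. Since $X_{m+1}$ is independent of $d_m$,

$$
\sum_{m=0}^{n-1}E\mu_0(d_m^2)\le\kappa J(g_0).
$$

Take $d=d_m$ for an index $m$ whose term is smallest. □

**LEMMA 4.2.** *For $g,d\in\mathscr H$,*

$$
|(\mu_g-\mu_0)(d)|\le\tfrac12D(g)+2M(d),\qquad\text{where }M(d)=\mu_0(d^2e^{2|d|}).
$$

PROOF. For real $t$ and $w$,

$$
|t(e^w-1)|\le\tfrac12w(e^w-1)+2t^2e^{2|t|}.
$$

Indeed, if $|t|\le|w|/2$, the first term on the right suffices. Otherwise $|e^w-1|\le|w|e^{|w|}\le2|t|e^{2|t|}$, and the second term suffices.

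Take $t=d(x)$, and let $e^{w(x)}$ be the ratio of the density of $g$ to that of $g_0$. Since $w$ differs from $g-g_0$ by a constant, $D(g)=\mu_0\{w(e^w-1)\}$. Applying $\mu_0$ to the inequality gives the result. □

The second theorem contains Theorem 6.3 of Gu and Qiu (1993).

**THEOREM 4.1.** *In the setting of Section 2, under A.1–A.3,*

$$
D(\hat g_n)+V(\hat g_n-g_0)+\lambda J(\hat g_n-g_0)=O_p(n^{-1}\lambda^{-1/r}+\lambda).
$$

PROOF. Write $u=\hat g_n-g_0$ and $T=T(\hat g_n)$, and take $d$ from Lemma 4.1. Substitute $h=u+d\in\mathscr H_n$ in (3.3). By Lemmas 3.1 and 4.2 and the inequality $2|J(u,d)|\le J(u)+J(d)$,

$$
\begin{aligned}
T&=\ell(u+d)-(\mu_{\hat g_n}-\mu_0)(d)-\lambda J(u,d)\\
&\le Z\|u\|_\lambda+Z\|d\|_\lambda+\tfrac12T+2M(d)+\tfrac12\lambda J(d).
\end{aligned}
$$

Since $2Z\|d\|_\lambda\le Z^2+M(d)+\lambda J(d)$, it follows that

$$
T\le2Z\|u\|_\lambda+W,\qquad W=Z^2+5M(d)+2\lambda J(d). \tag{4.1}
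$$

By (2.1), $|d|\le b=\{\kappa J(g_0)\}^{1/2}$. Lemma 4.1 then gives $EM(d)\le b^2e^{2b}/n$, and therefore $EW=O(\varepsilon_n)$.

When $\hat g_n\in B_0$, (3.2) gives $2Z\|u\|_\lambda\le T/2+2Z^2/c$. Hence

$$
T\le4Z^2/c+2W=O_p(\varepsilon_n),
$$

and (3.2) bounds $V(u)$. □

## 5. Two supplements

Assumption A.3 is a hypothesis about the estimator itself. It was not used in deriving (4.1), which also holds for $\hat g$ because $\mathscr H\supset\mathscr H_n$. This allows us to remove A.3 when $\lambda$ is of at least the optimal order $n^{-r/(r+1)}$. The comparison of Kullback–Leibler distance with variance through the supremum norm, used below, is in the manner of Barron and Sheu (1991) and Bach (2010).

**THEOREM 5.1.** *In the setting of Section 2, assume A.1 and A.2. If $\lambda\to0$ and $n\lambda^{1+1/r}$ stays bounded away from zero, then the conclusions of Theorems 3.1 and 4.1 hold without A.3.*

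PROOF. Now $\varepsilon_n=O(\lambda)$. Let $g$ be either estimator, and put $u=g-g_0$ and $T=T(g)=\lambda\tau$. By (2.1) and the equivalence of norms, the log density ratio $w=u-\log\mu_0(e^u)$ satisfies

$$
|w|\le2\|u\|_\infty\le C\{V^{1/2}(u)+\tau^{1/2}\}.
$$

Since $w^2\le(1+|w|)\,w(e^w-1)$ for every real $w$,

$$
V(u)\le\mu_0(w^2)\le T\{1+CV^{1/2}(u)+C\tau^{1/2}\}.
$$

Using $CTV^{1/2}(u)\le\{V(u)+C^2T^2\}/2$ and $\lambda J(u)\le T$, we obtain

$$
\|u\|_\lambda^2/\lambda\le3\tau+2C\tau^{3/2}+C^2\lambda\tau^2. \tag{5.1}
$$

Divide (4.1) by $\lambda$ and insert (5.1). As $Z^2/\lambda$ and $W/\lambda$ are $O_p(1)$,

$$
\tau\le O_p(1)\{1+\tau^{1/2}+\tau^{3/4}+\lambda^{1/2}\tau\}.
$$

Because $\lambda\to0$, this forces $\tau=O_p(1)$. Then (5.1) gives $V(u)=O_p(\lambda)$. □

A reader who does not wish to assume boundedness may return to the remaining condition of Gu and Qiu.

**ASSUMPTION A.4.** The variances $V(\phi_\nu\phi_{\nu'})$ are bounded in $\nu$ and $\nu'$.

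**THEOREM 5.2.** *Suppose that boundedness of the members of $\mathscr H$ is weakened to $\int e^g<\infty$ for all $g\in\mathscr H$. Then Theorem 3.1 remains true under A.1–A.3, and Theorem 4.1 remains true under A.1–A.4.*

PROOF. The formulas (2.2) still hold, since $\int e^{g+\alpha h}$ is finite for all $\alpha$. By Fatou's lemma the finite convex function $L$ is lower semicontinuous, and so it is continuous on the Hilbert space $\mathscr H$. The sets $\{h:\mu_0(e^{|h|})\le k\}$ are closed, convex and symmetric, and they cover $\mathscr H$. By Baire's theorem there are $k\ge1$ and $\delta>0$ such that

$$
\mu_0(e^{|h|})\le k\qquad\text{for }\|h\|\le\delta. \tag{5.2}
$$

In particular $\mu_0(h^2)\le C\|h\|^2$, which is all that Section 3 needs from (2.1).

Inequality (4.1) holds for any $d$ with $g_0-d\in\mathscr H_n$. Take the projection $d=d_n$ from the proof of Lemma 4.1, so that $J(d)\le J(g_0)$. Since $n^{-r/(r+1)}\le\varepsilon_n$ for every $\lambda$, it remains to show that $M(d)=O_p(n^{-r/(r+1)})$.

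The first step is the argument of Lemma 6.1 of Gu and Qiu (1993). Fix $s$ with $r/(r+1)<s<r/2$, and put $t=n^{-s}$. Since $d$ vanishes on the sample, expansion in the $\phi_\nu$ and Cauchy–Schwarz give

$$
\mu_0(d^2)=(\mu_0-\bar\mu)(d^2)\le\Gamma\{V(d)+tJ(d)\},\qquad
\Gamma^2=\sum_{\nu,\nu'}\frac{\{(\mu_0-\bar\mu)(\phi_\nu\phi_{\nu'})\}^2}{(1+t\rho_\nu)(1+t\rho_{\nu'})}.
$$

By A.4 and (3.1), $E\Gamma^2=O(n^{-1}t^{-2/r})\to0$. Hence, with probability tending to one, $\Gamma\le1/2$ and $\mu_0(d^2)\le n^{-s}J(g_0)$.

The $d_n$ are projections on decreasing subspaces, so they converge in $\mathscr H$. Their limit has variance zero almost surely by the last bound, and so $\|d_n\|\to0$ almost surely. Put $\theta=r/\{s(r+1)\}<1$. Hölder's inequality, the bound $|d|\le e^{|d|}$ and (5.2) now give, with probability tending to one,

$$
M(d)\le\{\mu_0(d^2)\}^\theta\{\mu_0(e^{4|d|/(1-\theta)})\}^{1-\theta}\le kJ(g_0)^\theta\,n^{-r/(r+1)}.
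$$

This is the required bound. □

## 6. Discussion

The proof also yields the sharper bias term given by Gu (2013). In the setting of Theorems 3.1 and 4.1, suppose that $\sum\rho_\nu^pa_\nu^2<\infty$ for some $p\in[1,2]$. The bias part of (3.4) is then

$$
B^2=\sum_\nu\frac{\lambda^2\rho_\nu^2a_\nu^2}{1+\lambda\rho_\nu}=O(\lambda^p).
$$

Since $d$ is a projection of $g_0$, we have $\lambda J(d)=\lambda J(g_0,d)\le B\|d\|_\lambda$, and hence $\lambda J(d)\le B^2+V(d)$. Both theorems therefore hold with the rate $n^{-1}\lambda^{-1/r}+\lambda^p$.

If only $q\le n$ of the observations, chosen independently of their values, are used to build the approximating space, the proof of Theorem 4.1 adds a term $1/q$ to the rate. Under a fourth moment condition, Gu and Wang (2003) justify much smaller spaces when $r$ is large, and Lemma 4.1 does not recover that result. Nor do we obtain the intermediate estimates of Gu and Qiu that compare $\hat g$ with its quadratic approximation and with its projection. Those estimates have their own interest, but the convergence rates do not depend on them.
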